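\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.2truecm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\M{\mathcal{M}}
\def\LL{\mathcal{L}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{conj}[teo]{Conjecture}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Optimization problems involving several Dirichlet eigenvalues and the torsional rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sharp Kohler-Jobin inequality for the first $n$ Dirichlet eigenvalues of an open set, valid when these eigenvalues are close to each other. For arbitrary open sets of finite measure we add a remainder to the sharp inequality for the second eigenvalue, and we improve the known planar bound for the higher ones. The results are applied to the minimization of a combination of eigenvalues and torsional rigidity.
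\end{abstract}

\section{Introduction}\label{sintro}

Many problems of spectral optimization have the form
$$\min\big\{F(\O)\ :\ \O\subset\R^d\hbox{ open},\ |\O|\le1\big\},\qquad d\ge2,$$
where the cost $F$ is built from the Dirichlet Laplacian on $\O$. In this paper $F$ is a sum of two competing terms. All sets $\O$ are open, non-empty and of finite measure, and no regularity is assumed.

\medskip{\it Eigenvalues.} We write $\lambda_1(\O)\le\lambda_2(\O)\le\cdots$ for the Dirichlet eigenvalues and $\varphi_1\ge0,\varphi_2,\dots$ for corresponding orthonormal eigenfunctions. The eigenvalues decrease when the set grows.

\medskip{\it Torsional rigidity.} If $w_\O\in H^1_0(\O)$ solves $-\Delta w_\O=1$, then
\be\label{tors}
T(\O)=\int_\O w_\O\,dx=\max_{W\in H^1_0(\O)}\int_\O\big(2W-|\nabla W|^2\big)\,dx=\sum_{i=1}^\infty\frac1{\lambda_i(\O)}\Big(\int_\O\varphi_i\,dx\Big)^2.
\ee
This quantity increases when the set grows.

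\medskip Van den Berg, Buttazzo and Velichkov \cite[Theorems 4.2 and 4.3]{bbv} proved that $F=l\lambda_n+T$, with $l>0$, is minimized by a ball if $n=1$ and by two equal balls if $n=2$. They left the case $n\ge3$ open. Their argument rests on the Kohler-Jobin inequality \cite{kojo}, \cite{brasco}, applied for $n=2$ to the two nodal sets of $\varphi_2$. It does not extend to $n\ge3$, since $\varphi_n$ may have only two nodal domains.

The closest result for $n\ge3$ that we know of is due to van den Berg and Iversen \cite{vdbi}. They bound $T$ from below in terms of $n$ and $\lambda_n$, with a constant that is not sharp, and they estimate the number of components of a minimizer. The recent works \cite{amato}, \cite{villone} on the Kohler-Jobin inequality concern the first eigenvalue. For the Robin Laplacian with a small boundary parameter and a measure constraint, the optimality of $n$ equal balls is proved in \cite{dls}.

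We go beyond \cite{bbv} in three ways. For every $n$ and $d$ we prove a sharp inequality, with equality for unions of $n$ balls, in the class of sets whose first $n$ eigenvalues are close to each other. For $n=2$ we show that two equal balls remain the global minimizer when a term $k\lambda_1$, with $k$ not too large, is added to the cost. Finally, for every $n$, we show that no planar set beats the best union of $n$ disks by more than ten per cent, as long as the measure constraint is inactive for the disks. We do not determine the global minimizer for $n\ge3$.

\section{Statement of the problem}\label{sposit}

Given non-negative weights $l_1,\dots,l_n$, we consider
\be\label{pb}
\min\big\{l_1\lambda_1(\O)+\dots+l_n\lambda_n(\O)+T(\O)\ :\ |\O|\le1\big\}.
\ee
Let $\omega_d$ be the measure of the unit ball and $j_{\nu,m}$ the $m$-th positive zero of the Bessel function $J_\nu$. We set
$$a=\frac{d+2}2,\qquad\tau=\frac{\omega_d\,j_{d/2-1,1}^{d+2}}{d(d+2)},\qquad R(l)=\Big(\frac{2dl\,j_{d/2-1,1}^2}{\omega_d}\Big)^{1/(d+4)},\qquad l_n^*=\frac1{2d(n\omega_d)^{4/d}j^2_{d/2-1,1}}.$$

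\begin{oss}\label{facts}
We shall use or refer to the following facts.
\begin{itemize}
\item[i)] Every ball satisfies $T\lambda_1^a=\tau$. Among balls, $l\lambda_1+T$ is minimal for the radius $R(l)$. The union of $n$ disjoint balls of radius $R(l/n)$ has measure at most $1$ if and only if $l\le l_n^*$.
\item[ii)] (Kohler-Jobin) $T(\O)\lambda_1(\O)^a\ge\tau$, with equality only for balls, up to sets of capacity zero.
\item[iii)] $T(\O)\lambda_2(\O)^a\ge2\tau$, with equality only for two equal balls \cite[Lemma 6]{vdbi}. Two equal balls also minimize $\lambda_2$ for given measure (Krahn-Szeg\H o).
\item[iv)] If $d=2$ then $T(\O)\lambda_n(\O)^2\ge\pi n$, see \cite[Lemma 12]{vdbi} and \cite[Theorem 5.4]{bbv}. For $n$ equal disks the left-hand side is $\tau n$, with $\tau\approx13.134$.
\item[v)] If $d=5$, one ball has $T\lambda_6^a\approx5.71\,\tau$. So $n$ equal balls do not always minimize $T\lambda_n^a$ (see \cite[Corollary 3]{vdbi}).
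\end{itemize}
\end{oss}

Our main result extends ii) to any number of eigenvalues.

\begin{teo}\label{cluster}
For every $d\ge2$ and $n\ge1$ there is $\eps=\eps(d,n)>0$ such that, if $\lambda_n(\O)\le(1+\eps)\lambda_1(\O)$, then
\be\label{main}
T(\O)\ge\tau\sum_{i=1}^n\lambda_i(\O)^{-a}.
\ee
For such sets equality holds if and only if $\O$ is the union of $n$ disjoint balls, up to a set of capacity zero.
\end{teo}

Some hypothesis is necessary. A single ball violates \eqref{main} for every $n\ge2$, and by v) even the weaker inequality $T\lambda_n^a\ge n\tau$ can fail. We always take $1+\eps$ smaller than the ratio $\lambda_2/\lambda_1$ of a ball. The next two results hold without any hypothesis on the spectrum, and they improve iii) and iv).

\begin{teo}\label{second}
There is $\kappa_d>0$ such that for every $\O$
$$T(\O)\lambda_2(\O)^a\ge2\tau+\kappa_d\Big(\frac{\lambda_2(\O)}{\lambda_1(\O)}-1\Big).$$
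In the plane one can take $\kappa_2=3.8$.
\end{teo}

\begin{teo}\label{alln}
Let $b$ be the positive root of $b=(1+2/d)(1-e^{-b})$, and put
$$S=\frac{db}2\Big(1+\frac2d-b\Big)^{d/2},\qquad c_d=\frac{\omega_d\,j_{d/2,1}^d}{e^aS}.$$
Then $T(\O)\lambda_n(\O)^a\ge c_d\,n$ for every $\O$ and every $n$. In particular $c_2\approx9.639$ and $c_3\approx46.48$.
\end{teo}

The proofs are given in Sections \ref{scluster}, \ref{ssecond} and \ref{sheat}. For problem \eqref{pb} we obtain the following. Uniqueness is meant up to the positions of the balls and up to sets of capacity zero.

\begin{teo}\label{optim}
\begin{itemize}
\item[(i)] There is $\vartheta_d>0$, with $\vartheta_2=1/14$, such that the following holds. Let $k\ge0$, $l>0$ and $L=\min\{k+l,l_2^*\}$. If $k\le\vartheta_dL$, then two disjoint balls of radius $R(L/2)$ are the unique minimizer of $k\lambda_1+l\lambda_2+T$ under the constraint $|\O|\le1$.
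\item[(ii)] Let $\mathcal A_n$ be the class of sets with $|\O|\le1$ and $\lambda_n\le(1+\eps)\lambda_1$. If $0<l\le l_n^*$, then $n$ disjoint balls of radius $R(l/n)$ are the unique minimizer of $l\lambda_n+T$ in $\mathcal A_n$. If $l_1\ge\dots\ge l_n>0$, then disjoint balls of radii $R(l_1),\dots,R(l_n)$ are the unique minimizer of the cost in \eqref{pb} in $\mathcal A_n$, provided their union belongs to $\mathcal A_n$.
\item[(iii)] Let $0<l\le l_n^*$, and let $m$ be the value of $l\lambda_n+T$ on $n$ disjoint balls of radius $R(l/n)$. Then
$$(c_d/\tau)^{2/(d+4)}\,m\le\inf\big\{l\lambda_n(\O)+T(\O)\ :\ |\O|\le1\big\}\le m.$$
The factor on the left exceeds $0.90$ for $d=2$ and $0.84$ for $d=3$.
\end{itemize}
\end{teo}

\begin{proof}
(i) Take $0<\vartheta_d\le a^{-1}\min\{1/2,\kappa_d/(2\tau)\}$. In the plane this allows $\vartheta_2=1/14$. Put $\vartheta=k/L$, $\Lambda=\vartheta\lambda_1+(1-\vartheta)\lambda_2$ and $x=1-\lambda_1/\lambda_2$. By Theorem \ref{second} and Bernoulli's inequality,
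$$T\Lambda^a\ge\Big(2\tau+\frac{\kappa_dx}{1-x}\Big)(1-a\vartheta x)\ge2\tau.$$
Equality forces $x=0$, and then $\O$ consists of two equal balls by iii). Hence $L\Lambda+T\ge L\Lambda+2\tau\Lambda^{-a}$, and $L\Lambda+T$ is minimized exactly by two balls of radius $R(L/2)$. The cost equals $L\Lambda+T+(k+l-L)\lambda_2$. The last term is present only if $L=l_2^*$. In that case the two balls have total measure $1$, so they minimize it too.

(ii) In $\mathcal A_n$, Theorem \ref{cluster} bounds the two costs from below by $l\lambda_n+n\tau\lambda_n^{-a}$ and by $\sum_i(l_i\lambda_i+\tau\lambda_i^{-a})$. It remains to minimize in each eigenvalue and to use the equality case.

(iii) By Theorem \ref{alln} the infimum is at least $\min_{x>0}(lx+c_dnx^{-a})$, while $m=\min_{x>0}(lx+\tau nx^{-a})$. The ratio of these two numbers is $(c_d/\tau)^{1/(a+1)}$.
\end{proof}

\begin{oss}
Theorem 4.3 of \cite{bbv} is the case $k=0$ of (i). The torsion term is essential for $k>0$: with the measure constraint alone, two equal balls never minimize $k\lambda_1+l\lambda_2$, by \cite{bnp}. Two balls of nearly equal radii show that the linear order of the remainder in Theorem \ref{second} is optimal. By (ii), $n$ equal balls are a local minimizer of $l\lambda_n+T$, for $l\le l_n^*$, in any topology for which $\lambda_1$ and $\lambda_n$ are continuous. In (iii) the planar factor given by Remark \ref{facts} iv) would be $0.62$.
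\end{oss}

The number $\eps$ comes from a compactness argument, and we do not know whether it can be chosen independently of $n$. We also leave the following open.

\begin{conj}
If $d=2$ then $T(\O)\lambda_n(\O)^2\ge n\tau$ for every $\O$ and every $n$.
\end{conj}

\section{A sharp integral inequality}\label{sineq}

We need a form of the Kohler-Jobin inequality that applies to functions which are not eigenfunctions. Let $B$ be the ball of radius $j_{d/2-1,1}$ centred at the origin. Then $\lambda_1(B)=1$, $T(B)=\tau$ and $w_B=w_0-|x|^2/(2d)$, where $w_0=w_B(0)$. The first eigenfunction of $B$ is a multiple of $|x|^{1-d/2}J_{d/2-1}(|x|)$, which is an entire function of $|x|^2$. We may therefore write it as $V(w_B)$, with $V$ entire, $V(0)=0$ and $V'(0)=1$. The eigenvalue equation becomes
\be\label{ode}
V'(w)-\frac2d(w_0-w)V''(w)=V(w),\qquad w\in\R.
\ee
The identity $(r^{-\nu}J_\nu)'=-r^{-\nu}J_{\nu+1}$ and the product formula for $J_{d/2}$ give
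$$V'(w)=\prod_{m=1}^\infty\Big(1+\frac{2dw}{j_{d/2,m}^2-j_{d/2-1,1}^2}\Big).$$
Thus $V'$ is increasing, unbounded and log-concave on $[0,\infty)$, and $V''(0)>0$. On $[0,\infty)$ we define
$$\psi=V^{-1},\qquad A=1-\psi'^2,\qquad\rho=V'^2-1,\qquad\psi_\mu(t)=\frac{\psi(\mu t)}\mu\quad(\mu>0).$$
The function $\psi$ is smooth, increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$. The function $A$ is increasing, and there are $c,C>0$ such that
\be\label{small}
ct\le A(t)\le Ct,\qquad0\le t\le1.
\ee
For $F\ge0$ we put
$$e_\mu(F)=A(\mu F)|\nabla F|^2+2\psi_\mu(F)-\mu F^2,\qquad\E_\mu(F)=\int e_\mu(F)\,dx,\qquad\M_\mu(F)=\frac{\mu^{d/2}\int\rho(\psi(\mu F))\,dx}{\int_B\rho(w_B)\,dx}.$$

\begin{prop}\label{transport}
If $0\le F\in H^1_0(\O)\cap L^\infty(\O)$ and $\M_\mu(F)=1$, then $\E_\mu(F)\ge\tau\mu^{-a}$.
\end{prop}

The profile $\psi$ is the one used by Villone \cite{villone}, who tests \eqref{tors} with $\psi$ composed with a first eigenfunction. The proof below is the mass transport argument of \cite{cnv}, \cite{agk}, applied to the density $\rho$.

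\begin{proof}
Replacing $F$ by $\mu F(\cdot/\sqrt\mu)$ we may assume $\mu=1$. Schwarz symmetrization preserves $\M_1$ and does not increase $\E_1$, so we may also assume that $F\in H^1(\R^d)$ has compact support. Let $W=\psi(F)$ and $P(w)=\int_0^w\rho$. Differentiating and using \eqref{ode}, one finds $(w_0-w)\rho-(d-1)P=\frac d2(2w-V^2)$. Hence
\be\label{EW}
\frac d2\,\E_1(F)=\int\Big(\frac d2\rho(W)|\nabla W|^2+(w_0-W)\rho(W)-(d-1)P(W)\Big)dx.
\ee

Since $s\mapsto\log(e^{2s}-1)$ is concave and increasing on $(0,\infty)$, the function $\rho$ is log-concave. Therefore $\rho'(w)\rho(t)\le\rho(w)\rho'(t)$ for $0<t<w$. Integrating in $t$ gives $\rho'P\le\rho^2$, so that $P\rho^{1/d-1}$ is increasing. It follows that for all $w,y>0$
\be\label{elem}
dP(w)\Big(\frac{\rho(w)}{\rho(y)}\Big)^{1/d}+\rho(w)y-\rho(w)\frac{P(y)}{\rho(y)}\ge(d-1)P(w)+\rho(w)w.
\ee
Indeed, equality holds at $y=w$, and the derivative in $y$ of the left-hand side is
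$$\rho(w)\rho'(y)\rho(y)^{-1-1/d}\big(P(y)\rho(y)^{1/d-1}-P(w)\rho(w)^{1/d-1}\big),$$
which has the sign of $y-w$.

By the theorems of Brenier and McCann (see \cite{mccann}, \cite{cnv}) there is a convex Lipschitz function $\xi$ whose gradient pushes $\rho(W)\,dx$ forward to $\rho(w_B)1_B\,dx$. With $Y=w_B(\nabla\xi)$, it satisfies $\rho(W)=\rho(Y)\det D^2\xi$ a.e.\ on $\{W>0\}$. Here $D^2\xi$ is the Alexandrov Hessian, whose trace is at most the distributional Laplacian of $\xi$. The arithmetic-geometric mean inequality, an integration by parts and Young's inequality give
$$\int_{\{W>0\}}dP(W)\Big(\frac{\rho(W)}{\rho(Y)}\Big)^{1/d}dx\le-\int\rho(W)\nabla W\cdot\nabla\xi\,dx\le\int\rho(W)\Big(\frac d2|\nabla W|^2+w_0-Y\Big)dx,$$
where we used $|\nabla\xi|^2/(2d)=w_0-Y$. Together with \eqref{EW} and \eqref{elem} this yields
$$\frac d2\,\E_1(F)\ge\int_{\{W>0\}}\rho(W)\frac{P(Y)}{\rho(Y)}\,dx=\int_BP(w_B)\,dx.$$
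For $F=V(w_B)1_B$ we have $\nabla\xi=x$ on $B$, and every step is an equality. For this function
$$\E_1(F)=\int_B\big(|\nabla F|^2-F^2\big)\,dx+\int_B\big(2w_B-|\nabla w_B|^2\big)\,dx=\tau.$$
Hence $\int_BP(w_B)\,dx=d\tau/2$, which concludes the proof.
\end{proof}

\section{Functions with almost disjoint supports}\label{sglue}

For $f=(f_1,\dots,f_N)\in H^1_0(\O)^N$ we set, on $\{f\ne0\}$,
\be\label{q}
q(f)=|\nabla f|^2-\big|\nabla|f|\big|^2=|f|^2\Big|\nabla\frac f{|f|}\Big|^2=\frac1{|f|^2}\sum_{i<r}|f_i\nabla f_r-f_r\nabla f_i|^2,
\ee
and $K(f)=\int_{\{f\ne0\}}q(f)\,dx$. We also put $D_i=\{f_i^2\ge\frac34|f|^2>0\}$.

Cut-off functions depending on $f/|f|$ split $|f|$ into pieces with disjoint supports, as in \cite{lot}. This costs an amount of Dirichlet energy of order $K(f)$, which is in general too much for a sharp inequality. However, by \eqref{small}, the gradient term of $\E_\mu$ is small where the function is small. If all cuts are made there, their cost is only a small multiple of $K(f)$.

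\begin{lemma}\label{glue}
Given $N$ and $L\ge1$, there are $\eta,c,C>0$, depending only on $d,N,L$, with the following property. Let $0\le\delta\le1/2$, and let $f_1,\dots,f_N\in H^1_0(\O)$ satisfy
$$\|f_i\|_2=1,\qquad\|f_i\|_1+\|f_i\|_\infty\le L,\qquad\mu_i:=\|\nabla f_i\|_2^2\in[1-\delta,1],\qquad\min\{|f_i|,|f_r|\}\le\eta\quad(i\ne r).$$
Then
$$T(\O)\ge\tau\sum_{i=1}^N\mu_i^{-a}+cK(f)-C\delta\sum_{i\ne r}\int_{D_i}f_r^2\,dx.$$
\end{lemma}

\begin{proof}
{\it Step 1. Normalization.} Let $U_i=\{|f_i|>1/(2L)\}$. From $1=\int f_i^2\le\frac12+L^2|U_i|$ we get $|U_i|\ge1/(2L^2)$. The function $\rho\circ\psi$ is increasing, unbounded, and $O(t)$ as $t\to0$. Hence there are $0<s_0<s_1$, depending only on $d$ and $L$, such that
\be\label{faces}
\M_{\mu_i}(F)\le1\ \hbox{ if }0\le F\le2s_0|f_i|,\qquad\M_{\mu_i}(F)\ge1\ \hbox{ if }F\ge s_1|f_i|1_{U_i}.
\ee
Put $\alpha=s_0^2/(8s_1^2)$. For $s\in[s_0,s_1]^N$, with components $s^i$, define
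$$g=(s^1f_1,\dots,s^Nf_N),\qquad G=|g|,\qquad\theta=g/G,\qquad F_i=G\cos\zeta(\theta_i^2).$$
Here $\zeta:[0,1]\to[0,\pi/2]$ is a fixed smooth function equal to $\pi/2$ on $[0,1-2\alpha]$ and to $0$ on $[1-\alpha,1]$, and $F_i=0$ where $G=0$. Each $F_i$ is a Lipschitz function of $g$, so it belongs to $H^1_0(\O)$. It vanishes outside $\O_i=\{G>0,\ \theta_i^2\ge1-2\alpha\}$, and $F_i\le2s^i|f_i|$. The sets $\O_i$ are disjoint. On $\O_i$ we have $\sum_{r\ne i}f_r^2\le2\alpha G^2/s_0^2\le|f|^2/4$, so $\O_i\subset D_i$.

At each point there is an index $i$ with $|f_r|\le\eta$ for all $r\ne i$, and then $G^2(1-\theta_i^2)\le Ns_1^2\eta^2$. For this index,
\be\label{low}
\theta_i^2\ge1-\alpha\qquad\hbox{or}\qquad G\le\eta':=s_1\eta\sqrt{N/\alpha}.
\ee
If $\eta$ is small, this shows that $F_i=G\ge s^i|f_i|$ on $U_i$. By \eqref{faces}, the continuous function $s\mapsto\M_{\mu_i}(F_i)$ is at most $1$ on the face $s^i=s_0$ and at least $1$ on the face $s^i=s_1$. The Poincar\'e-Miranda theorem gives $s$ with $\M_{\mu_i}(F_i)=1$ for all $i$. We fix this $s$.

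{\it Step 2. The test function.} Choose a smooth function $\mu:\mathbb S^{N-1}\to[1/2,1]$, with Lipschitz constant at most $C(N)$, which equals $\mu_i$ on $\{\theta_i^2\ge3/4\}$. Let $W=\psi_{\mu(\theta)}(G)$, with $W=0$ where $G=0$. This is a locally Lipschitz function of the bounded map $g$, so $W\in H^1_0(\O)$. Since $\int(|\nabla g_r|^2-\mu_rg_r^2)\,dx=0$ for each $r$, formulae \eqref{tors} and \eqref{q} give
$$T(\O)\ge\int_{\{G>0\}}I\,dx,\qquad I=2W-|\nabla W|^2+|\nabla G|^2+q(g)-\sum_r\mu_rg_r^2.$$

On $\O_i$ we have $W=\psi_{\mu_i}(G)$, and so a.e.\ on this set
$$I\ge e_{\mu_i}(G)+q(g)-\delta s_1^2\sum_{r\ne i}f_r^2.$$
Where $\theta_i^2\ge1-\alpha$ we have $G=F_i$. On the rest of $\O_i$ we have $G\le\eta'$ by \eqref{low}. There $F_i\le G$, and by the Cauchy-Schwarz inequality
$$|\nabla F_i|^2\le|\nabla G|^2+G^2|\nabla\zeta(\theta_i^2)|^2\le|\nabla G|^2+Cq(g).$$
For small $\eta$ the function $2\psi_{\mu_i}(t)-\mu_it^2$ is increasing on $[0,\eta']$. Since $A$ is increasing, \eqref{small} gives $e_{\mu_i}(F_i)\le e_{\mu_i}(G)+C\eta'q(g)$. Therefore
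\be\label{in}
I\ge e_{\mu_i}(F_i)+(1-C\eta')q(g)-\delta s_1^2\sum_{r\ne i}f_r^2\qquad\hbox{a.e.\ on }\O_i.
\ee

Outside $\bigcup_i\O_i$ we have again $G\le\eta'$, so $2W\ge G^2\ge\sum_r\mu_rg_r^2$ for small $\eta$. Since $\partial_\mu\psi_\mu(t)=O(t^2)$, we have $|\nabla W|\le\psi'(\mu G)|\nabla G|+CG^2|\nabla\theta|$. Recall that $\psi'^2+A=1$. The Cauchy-Schwarz inequality and \eqref{small} then give
$$|\nabla W|^2\le|\nabla G|^2+\frac{CG^4|\nabla\theta|^2}{A(\mu G)}\le|\nabla G|^2+C\eta'q(g).$$
Therefore
\be\label{out}
I\ge(1-C\eta')q(g)\qquad\hbox{a.e.\ on }\{G>0\}\setminus\textstyle\bigcup_i\O_i.
\ee

The constants $C$ do not depend on $\eta$, so we may choose $\eta$ with $C\eta'\le1/2$. The last expression in \eqref{q} shows that $q(g)\ge s_0^4s_1^{-2}q(f)$. We integrate \eqref{in} and \eqref{out}, and apply Proposition \ref{transport} to each $F_i$.
\end{proof}

\section{Clusters of eigenvalues}\label{scluster}

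We now show that a cluster of low eigenvalues has a basis to which Lemma \ref{glue} applies. We use Theorem \ref{alln}, whose proof in Section \ref{sheat} is independent of the other sections.

\begin{proof}[Proof of Theorem \ref{cluster}]
If a union of $n$ disjoint balls satisfies the hypothesis, its first $n$ eigenvalues are the first eigenvalues of the balls, and equality holds in \eqref{main}. It is therefore enough to consider a sequence $\O_m$ with
\be\label{contra}
\frac{\lambda_n(\O_m)}{\lambda_1(\O_m)}\to1,\qquad T(\O_m)\le\tau\sum_{i=1}^n\lambda_i(\O_m)^{-a},
\ee
and to show that, along a subsequence, $\O_m$ is a union of $n$ balls. We mostly omit the index $m$. The constants below do not depend on $m$.

By Theorem \ref{alln} and \eqref{contra}, the number of eigenvalues below $2\lambda_1$ is bounded. After passing to a subsequence and rescaling, there are thus $N\ge n$ and $\gamma>0$ such that
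$$\lambda_1=1-\delta,\qquad\lambda_N=1,\qquad\lambda_{N+1}\ge1+\gamma,\qquad\delta=\delta_m\to0,\qquad T(\O)\le C.$$
Let $X$ be the span of $\varphi_1,\dots,\varphi_N$, and let $\varphi=(\varphi_1,\dots,\varphi_N)$. The Dirichlet heat kernel is bounded by the Euclidean one, so $\|\varphi_i\|_\infty\le C$ for $i\le N$. By \eqref{tors}, $\|u\|_1^2\le T(\O)\|\nabla u\|_2^2$ on $H^1_0(\O)$. Hence every $u\in X$ with $\|u\|_2=1$ satisfies
\be\label{bounds}
\|u\|_1+\|u\|_\infty+\|\Delta u\|_{L^\infty(\O)}\le C.
\ee

{\it Step 1. The limiting directions.} Let $\sigma_m$ be the image of the measure $|\varphi|^2dx$ under $\varphi/|\varphi|$. Along a subsequence, $\sigma_m$ converges weakly to a measure $\sigma$ on $\mathbb S^{N-1}$, and $\int\theta\otimes\theta\,d\sigma$ is the identity matrix.

For a unit vector $v$, the function $|v\cdot\varphi|$ has $L^2$ norm $1$ and Dirichlet energy at most $1$. Its squared $L^2$ distance from $X$ is therefore at most $\delta/\gamma$. In other words, $\int(|v\cdot\theta|-v_m\cdot\theta)^2d\sigma_m\to0$ for suitable vectors with $|v_m|\le1$. In the limit, $|v\cdot\theta|$ agrees with a linear function on $\operatorname{supp}\sigma$. So the restrictions of linear functions to $\operatorname{supp}\sigma$ form a space closed under absolute values, and hence under minima.

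Choose a basis $\theta^1,\dots,\theta^N$ of $\R^N$ in $\operatorname{supp}\sigma$, and let $v_1,\dots,v_N$ be the dual basis. For $i\ne r$, the function $\min\{|v_i\cdot\theta|,|v_r\cdot\theta|\}$ agrees on $\operatorname{supp}\sigma$ with a linear function vanishing at $\theta^1,\dots,\theta^N$. It therefore vanishes on $\operatorname{supp}\sigma$. In particular $v_i\cdot v_r=\int(v_i\cdot\theta)(v_r\cdot\theta)\,d\sigma=0$. It follows that $\theta^1,\dots,\theta^N$ is an orthonormal basis, that $\sigma$ is carried by the pairs $\{\pm\theta^i\}$, and that each pair has mass $1$.

{\it Step 2. Choice of the basis.} Fix a smooth function $h$ on $\mathbb S^{N-1}$ with $h(\theta)=i$ whenever $(\theta\cdot\theta^i)^2\ge2/3$. Let $H=h(\varphi/|\varphi|)$, with $H=0$ where $\varphi=0$. The symmetric matrices
$$\int H\,\varphi\otimes\varphi\,dx=\int h(\theta)\,\theta\otimes\theta\,d\sigma_m$$
converge to $\sum_ii\,\theta^i\otimes\theta^i$. So they have eigenvalues $h_i\to i$ and orthonormal eigenvectors $\theta^i_m\to\theta^i$. The functions $f_i=\theta_m^i\cdot\varphi$ form an orthonormal basis of $X$, and for large $m$
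\be\label{H}
\int Hf_if_r\,dx=h_i\delta_{ir},\qquad H=i\ \hbox{ on }D_i,\qquad|f|^2|\nabla H|^2\le Cq(f)\ \hbox{ on }\{f\ne0\}.
\ee
The functions $Hf_r$ and $H^2f_r$ are Lipschitz functions of $\varphi$, so they belong to $H^1_0(\O)$. By Step 1, $\int|f_if_r|\,dx\to0$ for $i\ne r$.

{\it Step 3. For $i\ne r$, $\min\{|f_i|,|f_r|\}\to0$ uniformly.} If not, after translations and along a subsequence we have $0\in\O$ and $|f_i(0)|,|f_r(0)|\ge\eta_0>0$. By \eqref{bounds} and Kato's inequality, the extensions by zero satisfy $-\Delta|f_i|\le C$ and $-\Delta|f_r|\le C$ in $\R^d$. Their means over the ball $B_t(0)$ are thus at least $\eta_0-Ct^2$ for all $t>0$.

Along a further subsequence, $|f_i|\to u_1$ and $|f_r|\to u_2$ in $L^2_{loc}(\R^d)$, and $u_1u_2=0$ a.e. The limits inherit the differential inequality and the bound on the means. As $u_1+C|x|^2$ is subharmonic, $u_1$ has an upper semicontinuous representative whose value at $0$ is the limit of its means. In particular $u_1(0)\ge\eta_0$. Upper semicontinuity and convergence of the means imply that the mean of $|u_1-u_1(0)|$ over $B_t(0)$ tends to $0$. So $\{u_1>0\}$ has density $1$ at the origin. The same is true of $\{u_2>0\}$, which contradicts $u_1u_2=0$.

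{\it Step 4. The error terms.} Let $K=K(f)$, and let $Q$ be the matrix with entries $Q_{ir}=\int\nabla f_i\cdot\nabla f_r\,dx$. Its eigenvalues are $\lambda_1,\dots,\lambda_N$, and $-\Delta f_i=\sum_rQ_{ir}f_r$. Since $\int|\nabla|f||^2dx\ge N\lambda_1$, we have $K\le N\delta$.

Test the equation of $f_i$ with $Hf_r$ and that of $f_r$ with $Hf_i$, and subtract. By \eqref{H},
$$(h_r-h_i)Q_{ir}=\int_{\{f\ne0\}}\nabla H\cdot(f_r\nabla f_i-f_i\nabla f_r)\,dx.$$
With \eqref{q} and \eqref{H} this gives
\be\label{off}
|Q_{ir}|\le CK\qquad(i\ne r).
\ee
By \eqref{H} again, $u=(H-h_r)f_r$ is orthogonal to $X$. Using the equation of $f_r$, the bound $Q_{rr}\le1$ and \eqref{off}, we get
$$(1+\gamma)\|u\|_2^2\le\|\nabla u\|_2^2=\int\nabla f_r\cdot\nabla\big((H-h_r)^2f_r\big)\,dx+\int_{\{f\ne0\}}f_r^2|\nabla H|^2dx\le\|u\|_2^2+CK.$$
For $i\ne r$ and large $m$ we have $|H-h_r|\ge1/2$ on $D_i$. Hence
\be\label{poinc}
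\|(H-h_r)f_r\|_2^2\le CK,\qquad\int_{D_i}f_r^2\,dx\le CK\quad(i\ne r).
\ee

{\it Step 5. Conclusion.} By \eqref{bounds} and Step 3, Lemma \ref{glue} applies for large $m$. With \eqref{poinc} it gives
$$T(\O)\ge\tau\sum_{i=1}^NQ_{ii}^{-a}+(c-C\delta)K.$$
The function $Q\mapsto\operatorname{tr}Q^{-a}$ is smooth on positive definite matrices, and at a diagonal matrix its derivative in every off-diagonal direction is zero. By Taylor's formula and \eqref{off},
$$\sum_{i=1}^N\lambda_i^{-a}\le\sum_{i=1}^NQ_{ii}^{-a}+CK^2\le\sum_{i=1}^NQ_{ii}^{-a}+C\delta K.$$
So $T(\O)\ge\tau\sum_{i=1}^N\lambda_i^{-a}+cK/2$ for large $m$. Comparing with \eqref{contra}, we find $N=n$ and $K=0$.

By \eqref{off}, the $f_i$ are then eigenfunctions, with eigenvalues $\lambda_1,\dots,\lambda_n$ in some order. By \eqref{poinc}, $H=h_i$ on the open set $E_i=\{f_i\ne0\}$, so these sets are disjoint. Since $\lambda_1(E_i)\le Q_{ii}$, the Kohler-Jobin inequality and \eqref{contra} give
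$$T(\O)\ge\sum_{i=1}^nT(E_i)\ge\tau\sum_{i=1}^nQ_{ii}^{-a}\ge T(\O).$$
Thus each $E_i$ is a ball up to capacity zero, and $w_\O$ is the torsion function of $\bigcup_iE_i$. As $w_\O>0$ in $\O$, the set $\O\setminus\bigcup_iE_i$ has capacity zero.
\end{proof}

\section{The first two eigenvalues}\label{ssecond}

For $n=2$ two functions with disjoint supports are available from the start. The remainder comes from filling the region between them with the first eigenfunction. As in \cite{villone}, we use
$$\Psi(t)=\int_0^t\psi'(s)^2\,ds,\qquad\Theta(t)=2\psi(t)-t\Psi(t).$$
Since $\Theta'(0)=2$, there is $t_*>0$ such that $\Theta$ is non-decreasing on $[0,t_*]$. We also need Chiti's inequality \cite{chiti}:
\be\label{chiti}
\|\varphi_1\|_2^2\ge\beta_d\,\lambda_1(\O)^{-d/2}\|\varphi_1\|_\infty^2,
\ee
where $\beta_d$ is the constant that gives equality for balls. In particular $\beta_2=\pi j_{0,1}^2J_1(j_{0,1})^2>4.89$.

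\begin{proof}[Proof of Theorem \ref{second}]
By scaling, let $\lambda_2=1$. If $\varphi_2$ changes sign, let $f_1,f_2$ be its positive and negative parts. Otherwise let $f_1=\varphi_1$ and $f_2=|\varphi_2|$. In both cases the $f_i$ are bounded, non-negative and non-zero, $f_1f_2=0$, and $-\Delta f_i\le f_i$ weakly in $\O$. We multiply each of them by a constant so that $\M_1(f_i)=1$. Testing the differential inequality with $f_i-\Psi(f_i)\ge0$ and using Proposition \ref{transport}, we obtain
$$\int\Theta(f_i)\,dx\ge\E_1(f_i)\ge\tau.$$

Let $g=t_*\varphi_1/\|\varphi_1\|_\infty$ and $G=\max\{f_1,f_2,g\}$. A maximum of subsolutions is a subsolution, so
$$\LL(u):=\int(Gu-\nabla G\cdot\nabla u)\,dx\ge0\qquad\hbox{for all }0\le u\in H^1_0(\O).$$
Taking $W=\psi(G)$ in \eqref{tors} gives
$$T(\O)\ge\int\Theta(G)\,dx+\LL(\Psi(G)).$$
Wherever $G\ne f_1+f_2$ we have $f_1+f_2<G\le t_*$. Hence $\Theta(G)\ge\Theta(f_1)+\Theta(f_2)$, and the first term is at least $2\tau$. The function $\Psi$ is increasing and concave, so $\Psi(G)\ge\Psi(g)\ge g\,\Psi(t_*)/t_*$. Therefore
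$$\LL(\Psi(G))\ge\frac{\Psi(t_*)}{t_*}\,\LL(g)=\frac{\Psi(t_*)}{t_*}(1-\lambda_1)\int Gg\,dx\ge\beta_d\,t_*\Psi(t_*)\,\frac{1-\lambda_1}{\lambda_1^{d/2}},$$
by $G\ge g$ and \eqref{chiti}. Now $t\Psi(t)\ge\psi(t)^2$ by the Cauchy-Schwarz inequality, and $\lambda_1^{d/2}\le\lambda_1$. The theorem follows with $\kappa_d=\beta_d\psi(t_*)^2$.

It remains to choose $t_*$ for $d=2$. By \eqref{ode} we have $V\le V'$ on $[0,w_0]$. Hence $\Theta''=2\psi''(1-t\psi')-2\psi'^2<0$ on $[0,V(w_0)]$, and in this interval it is enough to check that $\Theta'(t_*)\ge0$. With $j=j_{0,1}$ and $w=(j^2-r^2)/4$,
$$V(w)=\frac{jJ_0(r)}{2J_1(j)},\qquad V'(w)=\frac{jJ_1(r)}{rJ_1(j)}.$$
The choice $r=3/2$ gives $w_*=0.8832\ldots$, $t_*=V(w_*)=1.185\ldots$ and $V'(w_*)\approx1.723$. Since $1/V'$ is convex,
$$\Psi(t_*)=\int_0^{w_*}\frac{dw}{V'(w)}\le\frac{w_*}2\Big(1+\frac1{V'(w_*)}\Big)<0.70.$$
Thus $\Theta'(t_*)=2/V'(w_*)-t_*/V'(w_*)^2-\Psi(t_*)>0.76-0.70>0$. Finally $\beta_2w_*^2>3.8$.
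\end{proof}

\section{Torsional rigidity and the heat trace}\label{sheat}

Let $p(x,y;t)$ be the Dirichlet heat kernel of $\O$, and let $u(x;t)=\int_\O p(x,y;t)\,dy$. The bound in \cite{vdbi} comes from comparing $p$ with the Euclidean kernel. We use instead Nash's differential inequality \cite{nash}, and we keep the factor $u$ that is usually replaced by $1$. Carlen and Loss \cite{cl} proved that for all $f\in H^1(\R^d)\cap L^1(\R^d)$
\be\label{nash}
\|f\|_2^{2+4/d}\le N_d\|\nabla f\|_2^2\,\|f\|_1^{4/d},\qquad\hbox{where}\quad\Big(\frac{dN_d}2\Big)^{d/2}=\frac{a^a}{\omega_d\,j_{d/2,1}^d}.
\ee

\begin{lemma}\label{weight}
Let $b$ and $S$ be as in Theorem \ref{alln}, and let $\chi(s)=be^{bs}/(e^b-1)$. Then $\int_0^1\chi\,ds=1$, and
$$\Phi(y):=y\int_0^1\chi(s)^ae^{-ys}\,ds\le S\qquad\hbox{for all }y>0.$$
\end{lemma}

\begin{proof}
Let $y_0=db/2$. The equation for $b$ gives $\chi(0)=1+2/d-b$ and $\int_0^1s\chi\,ds=1/y_0$. Since $\chi^ae^{-y_0s}=\chi(0)^{d/2}\chi$, we obtain $\Phi(y_0)=S$ and $\Phi'(y_0)=0$. Put $\nu(s)=\big(\chi(s)^a1_{[0,1]}(s)-S\big)e^{-y_0s}$. Then
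$$\frac{\Phi(y)-S}y=\int_0^\infty\nu(s)e^{(y_0-y)s}\,ds,$$
and so $\int_0^\infty\nu\,ds=\int_0^\infty s\nu\,ds=0$. As $\chi$ is increasing, there is $s_*\in[0,1)$ such that $\nu\ge0$ on $[s_*,1]$ and $\nu\le0$ elsewhere. Let $\ell$ be the affine function that agrees with $e^{(y_0-y)s}$ at $s_*$ and at $1$. By convexity, $\nu(s)\big(e^{(y_0-y)s}-\ell(s)\big)\le0$ for all $s>0$. Integrating gives $\Phi(y)\le S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alln}]
Fix $x\in\O$ and let $z(t)=p(x,x;t)$. The function $f=p(x,\cdot\,;t/2)$ satisfies
$$\|f\|_2^2=z(t),\qquad\|\nabla f\|_2^2=-z'(t),\qquad\|f\|_1=u(x;t/2).$$
Hence \eqref{nash} gives $(z^{-2/d})'(t)\ge\frac2{dN_d}\,u(x;t/2)^{-4/d}$. We integrate over $(0,t)$ and apply Jensen's inequality for the probability measure $\chi\,ds$ on $[0,1]$:
$$z(t)\le\Big(\frac{dN_d}{2t}\Big)^{d/2}\Big(\int_0^1u(x;st/2)^{-4/d}\,ds\Big)^{-d/2}\le\Big(\frac{dN_d}{2t}\Big)^{d/2}\int_0^1u(x;st/2)^2\chi(s)^a\,ds.$$
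By Parseval's formula, $\int_\O u(x;st/2)^2dx=\sum_ie^{-st\lambda_i}(\int_\O\varphi_i\,dx)^2$. Integrating over $x$, and using Lemma \ref{weight} and \eqref{tors}, we find
$$\sum_{i=1}^\infty e^{-t\lambda_i}\le\Big(\frac{dN_d}{2t}\Big)^{d/2}\sum_{i=1}^\infty\frac{\Phi(t\lambda_i)}{t\lambda_i}\Big(\int_\O\varphi_i\,dx\Big)^2\le\frac{S}{\omega_d\,j_{d/2,1}^d}\Big(\frac at\Big)^aT(\O).$$
For $t=a/\lambda_n$ the left-hand side is at least $ne^{-a}$, and the theorem follows.
\end{proof}

\begin{thebibliography}{99}

\bib{agk}{M. Agueh, N. Ghoussoub, X. Kang}{Geometric inequalities via a general comparison principle for interacting gases}{Geom. Funct. Anal. {\bf14} (2004), 215--244}

\bib{amato}{V. Amato, L. Barbato, E. Cristoforoni, A.L. Masiello, C. Nitsch, C. Trombetti, F. Villone}{A unified quantitative approach to Chiti and Kohler--Jobin inequalities}{arXiv:2610.31063}

\bib{bbv}{M. van den Berg, G. Buttazzo, B. Velichkov}{Optimization problems involving the first Dirichlet eigenvalue and the torsional rigidity}{arXiv:1403.0114}

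\bib{vdbi}{M. van den Berg, M. Iversen}{On the minimization of Dirichlet eigenvalues of the Laplace operator}{J. Geom. Anal. {\bf23} (2013), 660--676}

\bib{brasco}{L. Brasco}{On torsional rigidity and principal frequencies: an invitation to the Kohler-Jobin rearrangement technique}{ESAIM Control Optim. Calc. Var. {\bf20} (2014), 315--338}

\bib{bnp}{L. Brasco, C. Nitsch, A. Pratelli}{On the boundary of the attainable set of the Dirichlet spectrum}{Z. Angew. Math. Phys. {\bf64} (2013), 591--597}

\bib{cl}{E.A. Carlen, M. Loss}{Sharp constant in Nash's inequality}{Internat. Math. Res. Notices (1993), no. 7, 213--215}

\bib{chiti}{G. Chiti}{An isoperimetric inequality for the eigenfunctions of linear second order elliptic operators}{Boll. Un. Mat. Ital. A (6) {\bf1} (1982), 145--151}

\bib{cnv}{D. Cordero-Erausquin, B. Nazaret, C. Villani}{A mass-transportation approach to sharp Sobolev and Gagliardo-Nirenberg inequalities}{Adv. Math. {\bf182} (2004), 307--332}

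\bib{dls}{G. Dai, Y. Long, Y. Sun}{Minimizing higher Robin eigenvalues with a volume constraint}{arXiv:2612.22085}

\bib{kojo}{M.-T. Kohler-Jobin}{Une m\'ethode de comparaison isop\'erim\'etrique de fonctionnelles de domaines de la physique math\'ematique I}{Z. Angew. Math. Phys. {\bf29} (1978), 757--766}

\bib{lot}{J.R. Lee, S. Oveis Gharan, L. Trevisan}{Multiway spectral partitioning and higher-order Cheeger inequalities}{J. ACM {\bf61} (2014), Art. 37}

\bib{mccann}{R.J. McCann}{A convexity principle for interacting gases}{Adv. Math. {\bf128} (1997), 153--179}

\bib{nash}{J. Nash}{Continuity of solutions of parabolic and elliptic equations}{Amer. J. Math. {\bf80} (1958), 931--954}

\bib{villone}{F. Villone}{A proof of the Kohler--Jobin inequality via eigenfunction rearrangement}{arXiv:2612.24345}

\end{thebibliography}

\end{document}
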